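# Using Heterogeneous Backdoors without Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaspers, Misra, Ordyniak, Szeider and Živný proved that detecting a strong backdoor set is fixed-parameter tractable for 13 of the 31 unions of Schaefer classes, and W[2]-hard for the others. We show that much of this hardness disappears if the aim is to solve the formula. Unless the union includes both the 0-valid and the 1-valid class, a formula with an unknown strong backdoor set of size $k$ can be solved in time $14^k$ times a polynomial. This covers 23 unions. For the other eight, no fixed-parameter algorithm exists unless FPT = W[2]. However, under the promise that a backdoor set of size $k$ exists, deciding satisfiability is fixed-parameter tractable for all 31. For CSP with explicitly listed relations, we remove the arity from the parameter when each instantiation of the backdoor either has idempotent bounded-width polymorphisms or consists of cosets over one given group.

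## 1 Introduction

A strong backdoor set of a SAT or CSP instance is a set of variables all of whose instantiations lead into a tractable base class [23]. It is normally used in two steps: detect a small backdoor set, then try all its instantiations. Nishimura, Ragde and Szeider [20] began the parameterized study of the first step. Gaspers et al. [12] extended it to *heterogeneous* base classes, which are unions of tractable classes, so that different instantiations may be easy for different reasons.

Their two main theorems say when detection is fixed-parameter tractable. For SAT, the union must not contain a *bad pair*, that is, one of HORN and 0-VAL together with one of HORN⁻ and 1-VAL. For CSP, the parameter includes the maximum arity, besides the backdoor size and the domain size. Without these restrictions detection is W[2]-hard. We go beyond both restrictions by solving the instance without detecting the backdoor set.

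**Permissive Algorithms.** Consider the clauses $(x\vee a_i\vee b_i\vee c_i)$ and $(\neg x\vee\neg a_i\vee\neg b_i\vee\neg c_i)$ for $1\le i\le n$. The set $\{x\}$ is a strong backdoor set into HORN ∪ HORN⁻, whereas every union without a bad pair needs $n$ variables. So the excluded unions can give far smaller parameters. To exploit them we use *permissive* algorithms in the sense of Gaspers and Szeider [14]. Given an instance and $k$, such an algorithm either solves the instance or correctly reports that it has no strong backdoor set of size at most $k$.

**SAT Backdoor Sets.** Our main result (Theorem 4) classifies all unions of the five Schaefer classes. Polynomial factors are omitted in the table.

| The union includes | Unions | Detection [12] | Permissive solving | Decision, backdoor promised |
|---|---|---|---|---|
| no bad pair | 13 | FPT | $14^k$ | $14^k$ |
| a bad pair, but not both 0-VAL and 1-VAL | 10 | W[2]-hard | $14^k$ | $14^k$ |
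| both 0-VAL and 1-VAL | 8 | W[2]-hard | W[2]-hard | $(8k+28)^k$ |

Clause length is unrestricted. The algorithms rest on one observation: after preprocessing, a maximal model of the Horn clauses lets us either solve the formula or find seven variables to branch on.

**CSP Backdoor Sets.** Our second result (Theorem 5) is a deterministic permissive algorithm with running time $f(k,d)N^{O(1)}$, where $d$ is the domain size and $N$ is the input size. Relations are listed explicitly and may have any arity. Each instantiation may have its own idempotent bounded-width polymorphisms, or may instead be closed under $xy^{-1}z$ for one given group on the domain.

On the Boolean domain this covers every idempotent tractable polymorphism property, including any mixture of Horn, dual Horn, bijunctive and affine instantiations. This is exactly the setting of the Boolean W[2]-hardness theorem of [12]. Constant operations and general Mal'cev operations are not covered.

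**Related Work.** Carbonnel, Cooper and Hebrard [6] showed that detection is W[2]-hard at unbounded arity for a very wide range of idempotent classes. Their positive results have the arity in the parameter. Scattered classes [10], backdoor treewidth [11] and backdoor depth for CSP [9] allow larger backdoors, but use finite languages.

For SAT, backdoor DNFs can be found for HORN, 2CNF and their union [21]. Backdoor depth, introduced in [18], can be approximated for each of HORN, HORN⁻ and 2CNF separately, and is incomparable with heterogeneous backdoor size [8]. Deletion backdoors into q-Horn, which contains all three classes, also give fixed-parameter tractability [13], but the example above needs $n$ deletions.

## 2 Preliminaries

**SAT.** A formula $F$ is a set of clauses, none containing complementary literals. For a partial assignment $\tau$, we obtain $F[\tau]$ by deleting satisfied clauses and false literals. Each Schaefer class imposes a condition on every clause:

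- HORN: at most one positive literal;
- HORN⁻: at most one negative literal;
- 2CNF: at most two literals;
- 0-VAL: empty, or at least one negative literal;
- 1-VAL: empty, or at least one positive literal.

For a nonempty set $S$ of these classes, $\mathcal C_S$ is their union. The *dual* of a statement is obtained by reversing all signs and truth values.

**CSP.** An instance $I$ has variables $V$, a domain $D$ of size $d\ge2$, and constraints $c$ with scope $V(c)$ and an explicitly listed relation $R(c)$. We view tuples as maps $V(c)\to D$. Two maps *agree* if they coincide wherever both are defined. Their *distance on* $X$ is the number of variables of $X$ at which they differ.

An *algebra* is a set of operations on $D$. It *preserves* a relation if the relation is closed under its operations, applied coordinatewise. It preserves an instance if it preserves all its relations. An operation $f$ is *idempotent* if $f(x,\dots,x)=x$.

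**Backdoors.** A set $B$ of variables is a *strong $\mathcal C$-backdoor set*, or briefly a *backdoor*, if every assignment to $B$ leaves an instance in $\mathcal C$. To *solve* an instance is to output a solution or correctly state that there is none. Running a permissive algorithm for $k=0,1,2,\dots$ solves the instance at the latest when $k$ reaches the size of a smallest backdoor.

**Parameterized Complexity.** We follow [7]. HITTING SET asks whether at most $k$ elements meet all sets of a given family. It is W[2]-complete for the parameter $k$.

## 3 Permissive Algorithms for SAT

### 3.1 Tractability

The *implication graph* of $F$ has an arc $x\to y$ for each clause $\{\neg x,y\}$. We call $F$ *reduced* if this graph is acyclic and every clause has at least two literals. Since 0-VAL and 1-VAL are not closed under assignments, we must check that the usual preprocessing preserves backdoors.

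**Lemma 1.** *In polynomial time, $F$ can be turned into an equisatisfiable formula $F'$ that is reduced or contains the empty clause. Models of $F'$ yield models of $F$. For every $S$, if $F$ has a $\mathcal C_S$-backdoor of size at most $k$, then so has $F'$.*

*Proof.* Every Schaefer class except 0-VAL is closed under setting variables to 1. Hence:

(∗) If a formula with a positive unit clause lies in a Schaefer class, it stays there when any variables are set to 1. The dual holds too.

We apply two rules exhaustively. Let $B$ be a backdoor.

If there is a unit clause, we assign its variable $x$ so as to satisfy it. If $x\in B$, then $B\setminus\{x\}$ is a backdoor of the result. Otherwise every $F[\tau]$ contains the unit clause, and $B$ remains a backdoor by (∗).

If the implication graph has a cycle with vertex set $Z$, we replace all variables of $Z$ by one $z\in Z$ and delete tautologies. Identifying variables preserves each Schaefer class, so $B$ remains a backdoor if it misses $Z$. Otherwise we claim that $(B\setminus Z)\cup\{z\}$ is one. Consider an assignment to this set, say with $z=1$; the other case is dual. Let $\tau$ be the corresponding assignment to $B$, which is 1 on $B\cap Z$. The new formula under the given assignment equals $F[\tau]$ with $Z\setminus B$ set to 1. If $Z\setminus B\neq\emptyset$, some arc of the cycle leaves $B$. Then $F[\tau]$ has a positive unit clause, and (∗) applies. ∎

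A non-Horn clause and a non-anti-Horn clause need not form a small obstruction, because they may clash on an unknown backdoor variable. We therefore look for two such clauses that are falsified by assignments differing in a single variable.

**Lemma 2.** *Given a reduced formula $F$, we can in polynomial time either solve $F$, or find a set $W$ of at most seven variables and a model $\alpha$ of the Horn clauses of $F$ with the following property. For every set $B$ disjoint from $W$,*

1. *$F[\alpha|_B]$ lies in no Schaefer class except possibly 0-VAL, or*
2. *$F[\tau]$ lies in no Schaefer class for some $\tau:B\to\{0,1\}$.*

*Proof.* If $F$ is in 2CNF, we solve it. Otherwise let $H$ be the set of Horn clauses of $F$. As $F$ is reduced, the all-zero assignment satisfies $H$. Go through the variables of $F$, fixing each to 1 if $H$ stays satisfiable and to 0 otherwise. This gives a model $\alpha$ of $H$ whose set of true variables is inclusion-maximal. If $\alpha$ satisfies $F$, we are done. Otherwise it falsifies a clause $C$, which has two positive literals $u,v$. Note that $\alpha(u)=0$.

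By acyclicity, some variable $x$ with $\alpha(x)=0$ has no arc to another variable of value 0. Let $\alpha'$ be $\alpha$ with $x$ changed to 1. By maximality, $\alpha'$ falsifies some $C'\in H$, and $C'$ must contain $\neg x$. The clause $C'$ is not a unit clause, and by the choice of $x$ it is not an implication. Being Horn, it has a second negative literal $\neg y$.

Choose a clause $E$ with at least three literals, taking $C$ or $C'$ if possible. Let $W$ consist of $u,v,x,y$ and three variables of $E$. Let $B$ miss $W$.

Suppose $E\notin\{C,C'\}$, so that $C=\{u,v\}$ and $C'=\{\neg x,\neg y\}$. Choose $\tau$ that does not satisfy $E$. Then $F[\tau]$ contains $C$, $C'$ and a clause with at least three literals, which gives (2).

Now suppose $E\in\{C,C'\}$, and let $\tau=\alpha|_B=\alpha'|_B$. Neither $C$ nor $C'$ is satisfied by $\tau$. What remains of them shows that $F[\tau]$ is not in HORN, HORN⁻ or 2CNF. Assume that $F[\tau]$ is 1-valid. The formula $H[\tau]$ has no empty clause, since $\alpha$ satisfies $H$. So extending $\tau$ by ones gives a model of $H$. This model is at least $\alpha$ everywhere and sets $u$ to 1, contradicting maximality. This gives (1). ∎

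**Theorem 1.** *If $S$ does not contain both 0-VAL and 1-VAL, then $\mathcal C_S$ has a permissive algorithm with running time $14^k|F|^{O(1)}$.*

*Proof.* By duality, assume that 0-VAL is not in $S$. Apply Lemma 1, and answer "unsatisfiable" if the empty clause appears. Then apply Lemma 2. If this does not solve the formula and $k=0$, fail. Otherwise recurse on $F[w=0]$ and $F[w=1]$ with parameter $k-1$, for every $w\in W$. If some call finds a model, extend it and return it. If both calls for some $w$ answer "unsatisfiable", do the same. Otherwise fail.

Every answer other than failure is correct, and there are $O(14^k)$ calls. By Lemma 2, every backdoor $B$ contains some $w\in W$, and $B\setminus\{w\}$ is a backdoor of both $F[w=0]$ and $F[w=1]$. By induction, the algorithm does not fail if there is a backdoor of size at most $k$. ∎

For unsatisfiable formulas we can handle all five classes together.

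**Theorem 2.** *For every $S$ there is an algorithm with running time $(8k+28)^k|F|^{O(1)}$ that declares only unsatisfiable formulas unsatisfiable, and does so for every unsatisfiable formula with a $\mathcal C_S$-backdoor of size at most $k$.*

*Proof.* We use the same recursion with a larger set $W$. It contains the sets given by Lemma 2 and by its dual. In addition, for each of HORN, HORN⁻, 0-VAL and 1-VAL, we select one clause with at most $k$ literals that violates the class, if there is one, and add its variables. Thus $|W|\le4k+14$. It suffices to show that every backdoor $B$ of a reduced unsatisfiable $F$ with $|B|\le k$ meets $W$.

Suppose not. Then every selected clause belongs to every $F[\tau]$. Also, whenever $F[\tau]$ is 0-valid or 1-valid it contains the empty clause, since it is unsatisfiable. In that case $\tau$ falsifies a clause of $F$ with at most $k$ literals.

By Lemma 2, $F[\alpha|_B]$ is 0-valid. So $\alpha$ falsifies a clause with at most $k$ literals, which cannot be Horn. Hence a non-Horn clause was selected. It lies in $F[\alpha|_B]$, so it also has a negative literal, and thus at least three literals. Dually, a non-anti-Horn clause was selected.

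Therefore no $F[\tau]$ is in HORN, HORN⁻ or 2CNF, and every $\tau$ falsifies a clause with at most $k$ literals. The two constant assignments show that an all-positive and an all-negative clause were selected. Then no $F[\tau]$ is 0-valid or 1-valid either, a contradiction. ∎

### 3.2 Hardness

The reduction uses a familiar property of 0/1 matrices: either every row contains a 1, or every column contains a 0.

**Theorem 3.** *From an instance of HITTING SET with parameter $k$, one can construct in polynomial time a formula $F$ such that:*

- *for a no-instance, $F$ is unsatisfiable;*
- *for a yes-instance, $F$ is satisfiable and has a (0-VAL ∪ 1-VAL)-backdoor of size $k^2$.*

*Proof.* Let $U$ be the universe, and assume $1\le k\le|U|$. Put $U'=U\times\{1,\dots,k\}$, and call the second entry the *colour*. For each set $Q$ of the family put $Q'=Q\times\{1,\dots,k\}$. We have a yes-instance if and only if some subset of $U'$ with at most one element of each colour meets every $Q'$.

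The variables are $z$ and $x_{p,q}$ for $p,q\in U'$. The clauses are:

1. $z\vee\bigvee_{p\in Q',\,q\in U'}x_{p,q}$ for each $Q$;
2. $\neg z\vee\bigvee_{p\in U',\,q\in Q'}\neg x_{p,q}$ for each $Q$;
3. $z\vee\neg x_{p,q}\vee\neg x_{p',q'}$ whenever $p\ne p'$ have the same colour;
4. $\neg z\vee x_{p,q}\vee x_{p',q'}$ whenever $q\ne q'$ have the same colour.

In a model with $z=0$, the rows $p$ containing a 1 form a subset of the required kind, by (1) and (3). In a model with $z=1$, so do the columns containing a 0, by (2) and (4).

Conversely, let $H\subseteq U'$ meet every $Q'$ and have exactly one element of each colour. Put $B=\{x_{p,q}:p,q\in H\}$. Setting exactly the variables of $B$ to 1 satisfies $F$.

Let $\tau$ be any assignment to $B$. A clause of type (3) or (4) has at most one variable in $B$, so it is satisfied or keeps a literal of each sign. If every row of $H\times H$ contains a 1, all clauses (1) are satisfied, and $F[\tau]$ is 0-valid. Otherwise some row is zero, all clauses (2) are satisfied, and $F[\tau]$ is 1-valid. ∎

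We can now state the classification.

**Theorem 4.** *Let $S$ be a nonempty set of Schaefer classes, and let the parameter be $k$.*

1. *If $S$ does not contain both 0-VAL and 1-VAL, then $\mathcal C_S$ has a fixed-parameter permissive algorithm.*
2. *Otherwise it has none unless FPT = W[2], even if no model has to be output.*
3. *In either case, deciding satisfiability is fixed-parameter tractable under the promise that there is a $\mathcal C_S$-backdoor of size at most $k$.*

*Proof.* Part 1 is Theorem 1. For part 2, run a permissive algorithm on the formula of Theorem 3 with parameter $k^2$. It answers "satisfiable" exactly for the yes-instances. For part 3, answer "satisfiable" unless the algorithm of Theorem 2 refutes the formula. ∎

## 4 Base Classes for CSP and Their Closure Properties

A *bounded-width algebra* is a pair of idempotent operations $f,g$ on $D$ satisfying
$$f(y,x,x)=f(x,y,x)=f(x,x,y)=g(y,x,x,x)=g(x,y,x,x)=g(x,x,y,x)=g(x,x,x,y).$$
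These identities characterize solvability by local consistency for languages with constants [3, 17]. Every min, max, semilattice or near-unanimity operation generates such a pair.

Fix a group $G$ with underlying set $D$. Its *coset operation* is $xy^{-1}z$. The nonempty relations preserved by this operation are the cosets of subgroups of powers of $G$.

Let $\Phi$ consist of the coset operation and all bounded-width algebras on $D$. Our base class $\mathcal H_G$ consists of the instances preserved by some member of $\Phi$. They can be solved in time $f(d)N^{O(1)}$, with an exponent independent of the domain and the arity. This follows from [2, 5], and also from the recent general result [4, Theorem 1.1].

From now on, *backdoor* means a strong $\mathcal H_G$-backdoor set of size at most $k$, where $k\ge1$. We put
$$K=4d^k,\qquad t=\lceil(\log_2N)^{1/4}\rceil,\qquad \ell=t^4,\qquad \gamma=2^{-t^2},\qquad \eta=2^{-9t^3}.$$
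Thus $N\le2^\ell$. We assume that $N$ exceeds a suitable computable function of $k$ and $d$, since smaller instances can be solved by brute force. In particular, $t\ge2$ and $2d^2\gamma\le1$.

For $B\subseteq V$, the *$B$-fibre* of $u\in R(c)$ is the set of tuples of $R(c)$ that equal $u$ on $B\cap V(c)$. By idempotence, if $\tau:B\to D$ agrees with $u$ and $A\in\Phi$ preserves $I[\tau]$, then $A$ preserves this fibre. So a backdoor cuts each relation into at most $K$ fibres, each preserved by a member of $\Phi$.

### 4.1 Tuples That Are Close Together

We first show that nearby tuples cannot generate a distant tuple without generating more than $N$ tuples. A *violation* of $A$ in $R$ is a list of at most four tuples of $R$ that an operation of $A$ maps outside $R$.

**Lemma 3.** *Let $A\in\Phi$ and $u_0\in T\subseteq R=R(c)$. In time $f(d)N^{O(1)}$ we can either compute the closure of $T$ under $A$ and confirm that it lies in $R$, or find a violation with the following property. For all $X$ and $e$, if every member of $T$ has distance at most $e$ from $u_0$ on $X$, then every tuple of the violation has distance at most $4\ell^2e$ from $u_0$ on $X$.*

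*Proof.* Let $T_0=T$, and let $T_{j+1}$ consist of the results of applying an operation of $A$ to members of $T_j$. These sets increase, by idempotence. We stop when they stabilize or when $T_{j+1}\not\subseteq R$. In the second case, $T_j\subseteq R$ contains a violation. We bound the distance of any $y\in T_j$ from $u_0$.

Write $y$ as a term of depth at most $j$ in the members of $T$. For $J\subseteq T$, let $y_J$ be the value of this term when every argument outside $J$ is replaced by $u_0$. Then $y_J\in T_j$, $y_T=y$ and $y_\emptyset=u_0$. Say that $u$ *touches* $x$ if $u(x)\ne u_0(x)$. The value $y_J(x)$ depends only on the set of members of $J$ that touch $x$.

We claim that every nonempty $J$ has a subset $J'$ with $|J'|<|J|/2$ such that $y_{J'}$ has distance at most $4\ell e$ from $y_J$ on $X$. Applying this at most $\ell$ times proves the lemma.

Call $x\in X$ *popular* if more than $|J|/(4\ell)$ members of $J$ touch it. There are at most $4\ell e$ popular variables. Let $J'\subseteq J$ be minimal such that $y_{J'}=y_J$ on all unpopular variables of $X$. We may assume $J'\neq\emptyset$. For each $u\in J'$, choose an unpopular $x_u$ at which $y_{J'\setminus\{u\}}$ and $y_{J'}$ differ. Then $u$ touches $x_u$.

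Join distinct $u,u'\in J'$ if $u'$ touches $x_u$ or $u$ touches $x_{u'}$. This graph has average degree at most $|J|/(2\ell)-2$. By Turán's theorem it has an independent set $Q$ with $|Q|>2\ell|J'|/|J|$. For $Q'\subseteq Q$ and $u\in Q$, the value of $y_{J'\setminus Q'}$ at $x_u$ reveals whether $u\in Q'$. Hence $2^{|Q|}\le|R|\le2^\ell$, which gives $|J'|<|J|/2$. ∎

### 4.2 Bounded Width

We use the following fact from tame congruence theory. A *polynomial* is a term operation in which some arguments are replaced by constants.

**Fact.** *Let $a\ne b$ be elements of a finite bounded-width algebra. There are distinct elements, which we call $0$ and $1$, a unary polynomial $h$ with $\{h(a),h(b)\}=\{0,1\}$, and a binary polynomial $\wedge$ that acts on $\{0,1\}$ as conjunction.*

Indeed, the algebra omits types 1 and 2 [17]. Take the congruence generated by $(a,b)$ and one of its lower covers. By [15, Theorem 2.8], a unary polynomial maps $a$ and $b$ into different classes of a trace of this quotient. By [15, Lemmas 4.15 and 4.17], the trace has two classes, one of them is a singleton $\{1\}$, and a polynomial satisfies $x\wedge1=1\wedge x=x\wedge x=x$ on the trace.

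**Lemma 4.** *Let $A$ be a bounded-width algebra on $D$, and let $a\ne b$. After possibly exchanging $a$ and $b$, there are an element $1\in D$ and a term operation $p$ such that, for $x_1,\dots,x_t\in D$, the value $p(a,b,x_1,\dots,x_t)$ equals $1$ if all $x_i=a$, and differs from $1$ if some $x_i=b$.*

*Proof.* Call an operation on $D$ *available* if it is a polynomial using only the constants $a$ and $b$. Apply the Fact to the subalgebra generated by $a$ and $b$. Its polynomials $h$ and $\wedge$ extend to available operations. Assume $h(a)=1$.

Among the available unary operations fixing $0$ and $1$, choose $e$ with a smallest image $U$. Every available unary $q$ that fixes $0,1$ and maps $U$ into $U$ permutes $U$, since otherwise $q\circ e$ would have a smaller image.

Let $m(x,y)$ be the result of applying the map $x\mapsto e(x\wedge y)$ to $x$ exactly $d!$ times. Then $m$ takes values in $U$, is conjunction on $\{0,1\}$, and satisfies $m(m(x,y),y)=m(x,y)$. Both $m(1,\cdot)$ and $m(\cdot,1)$ permute $U$ and fix $1$. So if $x,y\in U$ and $m(x,y)=1$, then $m(1,y)=1$, hence $y=1$, and hence $x=1$. We obtain $p$ by combining $e(h(x_1)),\dots,e(h(x_t))$ with $m$. ∎

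The operation $p$ has many inputs but, inside a relation, at most $N$ outputs. This forces a large subtable in which some value is missing.

**Lemma 5.** *Let $R'$ be a relation with at most $N$ tuples that is preserved by a bounded-width algebra. Let $\emptyset\ne Q\subseteq R'$, and let $X$ be a nonempty part of its scope. Then one of the following holds.*

1. *Some $z\in Q$ has distance at most $\gamma^3|X|$ on $X$ from at least half of $Q$.*
2. *There are $z,z'\in Q$, $y\in R'$ and values $a,b,1$ such that $X'=\{x\in X:z(x)=a,\ z'(x)=b,\ y(x)=1\}$ has size at least $\eta|X|$, and at least $\eta|Q|$ members of $Q$ never take the value $b$ on $X'$.*

*Proof.* Let $q_a(x)$ be the fraction of $Q$ with value $a$ at $x$. If (1) fails, two random members of $Q$ differ at a random $x\in X$ with probability at least $\gamma^3/2$. So some $a\ne b$ satisfy $\mathbb E_x[q_aq_b]\ge\gamma^3/(2d^2)\ge\gamma^4$. Apply Lemma 4 to them.

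Draw $z,z',w_1,\dots,w_t$ independently and uniformly from $Q$. Let $y=p(z,z',w_1,\dots,w_t)\in R'$, and define $X'$ as in (2). No $w_i$ takes the value $b$ on $X'$. Moreover, by convexity,
$$\mathbb E|X'|/|X|\ \ge\ \mathbb E_x[q_a^{t+1}q_b]\ \ge\ \mathbb E_x[(q_aq_b)^{t+1}]\ \ge\ \gamma^{4(t+1)}\ \ge\ 2\eta .$$
So $|X'|\ge\eta|X|$ with probability at least $\eta$. Fix $z,z'$ for which this remains true. Then some particular $y$ with $|X'|\ge\eta|X|$ arises with probability at least $\eta/N$. If $\rho$ is the fraction of $Q$ that avoids $b$ on this $X'$, then $\rho^t\ge\eta/N$. Hence $\rho\ge2^{-9t^2-t^3}\ge\eta$. ∎

### 4.3 Cosets

A set $B$ *suits* a relation if $|B|\le k$ and all $B$-fibres of the relation are cosets.

**Lemma 6.** *Given a nonempty relation $R$ of size at most $N$, we can list in time $f(K)N^{O(1)}$ at most $f(K)$ partitions of $R$, each into at most $K$ cosets. For every $B$ that suits $R$, some listed partition consists of unions of $B$-fibres.*

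*Proof.* If $R$ is a coset, output $\{R\}$. Otherwise we find at most $2^{K+1}K^2+1$ subsets of $R$ such that, for every suitable $B$, one of them is a nonempty proper union of $B$-fibres. The lemma follows by recursing on each subset and its complement to depth $K$, and keeping the resulting partitions into at most $K$ cosets.

Compute the group $P=\{g:Rg=R\}$. All its elements have the form $v^{-1}w$ with $v,w\in R$. For $v,w\in R$ put $S_{v,w}=\{u\in R:uv^{-1}w\in R\}$. We list $uP$ for one $u\in R$, and every set that equals $S_{v,w}$ for at least $|R|^2/(2^{K+1}K^2)$ pairs.

Fix $B$, and write the fibre of $u$ as $uG_u$ for a subgroup $G_u$. If $g$ is the identity on $B$, then $ug\in R$ if and only if $g\in G_u$. Let $L$ be the subgroup belonging to a largest fibre.

If $L\subseteq P$, then $L\subseteq G_u$ for all $u$, and so $L=G_u$. Then $uP$ is a union of fibres. It is proper because $R$ is not a coset.

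Otherwise at least half of the pairs $v,w$ from the largest fibre have $v^{-1}w\notin P$. For each of these at least $|R|^2/(2K^2)$ pairs, $S_{v,w}$ is a proper union of fibres that contains $v$. There are at most $2^K$ unions of fibres, so one of these sets is listed. ∎

**Lemma 7.** *In time $f(K)N^{O(1)}$ we can solve an instance or correctly report that no set suits all of its relations.*

*Proof.* We use a recursion that maintains sets $T_c\subseteq R(c)$, initially $R(c)$, and a counter, initially $(d+1)^k$. A call finds a solution, or *refutes* the existence of a solution using only tuples from the sets $T_c$, or fails.

First, exhaustively delete any tuple of a set $T_c$ that agrees with no tuple of some $T_{c'}$. If a set becomes empty, refute. If the coset generated by each $T_c$ lies in $R(c)$, solve the instance formed by these cosets. Otherwise choose $c$ for which it does not, and fail if the counter is zero. For every partition of $R(c)$ from Lemma 6 and every part $H$, recurse with $T_c\cap H$ in place of $T_c$ and with the counter decreased by one. Return any solution found. Refute if all parts of some partition are refuted, and fail otherwise.

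Solutions and refutations are correct, and the search tree has size bounded in terms of $K$. Suppose that $B$ suits all relations. After the deletions, let $\Pi$ be the set of restrictions $u|_{B\cap V(c')}$ over all $c'$ and all $u\in T_{c'}$. Then $|\Pi|\le(d+1)^k$.

Consider a listed partition into unions of fibres. The set $T_c$ lies in no single part, since the parts are cosets within $R(c)$. So each $T_c\cap H$ misses a whole fibre that $T_c$ meets. The next round of deletions removes the corresponding restriction from every constraint, and $\Pi$ shrinks. By induction, a call whose counter is at least $|\Pi|$ does not fail. ∎

## 5 Tractability of CSP at Unbounded Arity

A single relation may have both bounded-width fibres and coset fibres, and we cannot tell which tuple belongs to which kind. The next lemma deals with this mixture. If neither outcome of Lemma 5 is visible, it finds a large coset that forces *every* compatible instantiation to be of the coset kind.

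**Lemma 8.** *Let $\emptyset\ne T\subseteq R=R(c)$ and $\emptyset\ne X\subseteq V(c)$. In time $f(k,d)N^{O(1)}$ we can find a solution of $I$, or correctly report that $I$ has no backdoor, or find $T'\subseteq T$ together with the data in one of the following cases.*

- *(a) $|T'|\ge|T|/(2K^3)$, and all members of $T'$ have distance at most $\gamma^3|X|$ on $X$ from some $z\in T$.*
- *(b) $|T'|\ge\eta|T|/K^3$, and there are $X'\subseteq X$ with $|X'|\ge\eta|X|/d^2$ and a value $b$ that occurs in $T$ on $X$ but not in $T'$ on $X'$.*
- *(c) $|T'|\ge|T|/K$, and no solution of $I$ restricts to a member of $T'$.*

*Proof.* Test (a) for every $z$. Test (b) for every $b$ and every set $X'$ obtained by prescribing the values of five tuples of $R$. Suppose that all tests fail. For the analysis, let $B$ be a backdoor. For $u\in R$ and $v\in T$ put
$$Q(u,v)=\{w\in T: w\text{ lies in the fibre of }v\text{ and }uv^{-1}w\in R\}.$$

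*Claim. If a bounded-width algebra preserves the fibre of $u$, then $|Q(u,v)|<|T|/K^3$.*

Suppose not. The translate $uv^{-1}Q(u,v)$ lies in the fibre of $u$, so Lemma 5 applies to it. Translation preserves distances, so outcome (1) gives (a). In outcome (2), split $X'$ according to the values of $u$ and $v$, and keep the largest of the at most $d^2$ parts. On this part the translation is by a single element $g\in G$. So an $\eta$-fraction of $Q(u,v)$ avoids $g^{-1}b$ there, while $vu^{-1}z'\in T$ takes that value. The test for (b) would have found this. The claim follows.

*Finding a large coset.* We look for a coset $H\subseteq R$ with $|H\cap T|\ge|T|/K$. Construct a regular multigraph on $T$ of degree $K^{O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda=K^{-3}$. A power of an explicit constant-degree expander will do. A random walk of $j$ steps with a uniform start stays inside a set of density $\mu$ with probability at most $(\mu+\lambda)^j$. If $\mu>6\lambda$, the probability is at least $\mu(\mu-2\lambda)^j$ (see [1] and [16, Section 3]).

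Take $j=\lfloor\log_KN\rfloor+2$, so that there are $(KN)^{O(1)}$ walks. For every $v\in T$ and every walk, apply Lemma 6 to
$$R^*=\{u\in R: uv^{-1}w\in R\text{ for every vertex }w\text{ of the walk}\},$$
and inspect all cosets that appear.

To see that this succeeds, let $C$ be a largest intersection of $T$ with a fibre, and let $v\in C$. We have
$$K^{-1}(2K)^{-j}>N(2K^{-3})^j .$$
So some walk stays inside $C$, but inside none of the at most $N$ sets $Q(u,v)$ covered by the claim. For this walk, the fibre of every $u\in R^*$ is preserved by no bounded-width algebra, and is therefore a coset $uG_u$. On such a fibre the condition $uv^{-1}w\in R$ says $v^{-1}w\in G_u$, so it holds for the entire fibre. Thus $R^*$ is a union of coset fibres, including that of $v$. Lemma 6 yields a coset $H$ with $C\subseteq H\subseteq R$. If no coset of the required kind appears, we may therefore report that there is no backdoor.

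*Using the coset.* Let $H\subseteq R$ be any coset with $|H\cap T|\ge|T|/K$. Choose $v\in H\cap T$ whose fibre contains at least $|T|/K^2$ members of $H\cap T$. For every $u\in H$, these members all lie in $Q(u,v)$. By the claim, no bounded-width algebra preserves the fibre of $u$. Hence the coset operation preserves $I[\tau]$ for every $\tau:B\to D$ that agrees with a member of $H$.

Form $I_H$ by keeping, in every relation, only the tuples that agree with some member of $H$. Its solutions are the solutions of $I$ that restrict to a member of $H$. We check that $B$ suits all its relations. Let a kept tuple $u'\in R(c')$ agree with $u\in H$, and choose $\tau$ agreeing with both. Then the fibre of $u'$ in $R(c')$ is a coset. The maps $V(c')\to D$ that agree with some member of $H$ also form a coset. The fibre of $u'$ in $I_H$ is the intersection of these two cosets, as required.

Now run Lemma 7 on $I_H$. It finds a solution, or establishes (c) with $T'=H\cap T$, or shows that there is no backdoor. ∎

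Our algorithm keeps a set of candidates for each of the $k$ backdoor variables. It branches either to shrink such a set sharply or to learn about the values of a solution on it. The use of large subtables to discard rows or columns is in the spirit of Nisan and Wigderson's construction of protocols from large rectangles [19].

**Theorem 5.** *There is a deterministic algorithm that, given an instance $I$ of size $N$ with explicitly listed relations, a group $G$ on its $d$-element domain, and $k$, either solves $I$ or correctly reports that $I$ has no strong $\mathcal H_G$-backdoor set of size at most $k$. It runs in time $f(k,d)N^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.*

*Proof.* A *state* gives, for each $i\in\{1,\dots,k\}$, sets $X_i\subseteq V$ and $D_i\subseteq D$, a map $\sigma_i:X_i\to D$, and a number $e_i\ge0$. Whenever $X_i$ shrinks, $\sigma_i$ is restricted accordingly. Index $i$ is *settled* if $e_i\le\gamma^2|X_i|$.

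A solution or a tuple *fits* the state if, for every $i$, its values on $X_i$ lie in $D_i$ and differ from $\sigma_i$ in at most $e_i$ places. A backdoor *fits* if it can be written as $\{b_1,\dots,b_k\}$ with $b_i\in X_i$, repetitions allowed.

The recursive procedure below returns a solution of $I$, or NO-SOL (no solution fits), or NO-BD (no backdoor fits). We start with $X_i=V$, $D_i=D$, $e_i=|V|$ and arbitrary $\sigma_i$. Every solution and every nonempty backdoor fits this state. If the empty set is a backdoor, then by idempotence so is every singleton. So the initial call gives the required answer.

*The procedure.*

1. If some $X_i$ is empty, return NO-BD. Let $T_c$ be the set of fitting tuples of $R(c)$. If some $T_c$ is empty, return NO-SOL.

2. Apply Lemma 3 to every $T_c$ and every $A\in\Phi$. If for some $A$ all closures lie in their relations, solve the instance formed by these closures. Return its solution, or NO-SOL if it has none.

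3. Otherwise choose, for each $A$, a constraint $c_A$ and a violation of $A$ in $R(c_A)$ given by Lemma 3. Let $O$ be the set of variables at which two of these at most $4|\Phi|$ tuples differ. For each pair $(i,A)$, put $X=X_i\cap O\cap V(c_A)$ and proceed as follows. Each recursive call changes only the indicated entries of the current state. Any solution found is returned at once.

   - If $i$ is settled, make a *shrinking call* with $X_i:=X$. If it returns NO-SOL, return NO-SOL.
   - If $i$ is not settled, put $T=T_{c_A}$ and apply Lemma 8 repeatedly while $T$ and $X$ are nonempty. If it reports that there is no backdoor, return NO-BD.
     - In case (a), put $X'=X$ and recurse with $X_i:=X$, $\sigma_i:=z|_X$ and $e_i:=\gamma^3|X|$.
     - In case (b), recurse with $X_i:=X'$ and $D_i:=D_i\setminus\{b\}$.
     - If the call returns NO-SOL, or in case (c), delete $T'$ from $T$. If the call returns NO-BD, delete $X'$ from $X$.
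     - If $T$ becomes empty, return NO-SOL.

4. Return NO-BD.

*Correctness.* Every fitting solution restricts to a member of each $T_c$. This justifies steps 1 and 2. Such a solution also fits the state of every shrinking call. If it restricts to a member of $T'$, it fits the state of the call made in case (a) or (b). So we delete from $T$ only tuples that no fitting solution uses, and every answer NO-SOL is correct.

Next, every backdoor $B$ meets $O$. Otherwise some $\tau:B\to D$ agrees with all the chosen tuples. Let $A$ preserve $I[\tau]$. Then the violation of $A$ lies in a single fibre that $A$ preserves, which is impossible. Hence a fitting backdoor has $b_i\in X_i\cap O\cap V(c_A)$ for some pair $(i,A)$. When step 4 is reached, the recursive calls have excluded all these possibilities.

*Depth of the recursion.* Let $i$ be settled. Any two members of $T_c$ have distance at most $2e_i$ on $X_i$. By Lemma 3, each tuple of a chosen violation differs from $\sigma_i$ in at most $(8\ell^2+1)e_i\le9\ell^2e_i$ places. Where two tuples differ, one of them differs from $\sigma_i$. So, for large $N$,
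$$|O\cap X_i|\le36|\Phi|\ell^2\gamma^2|X_i|\le\gamma|X_i| .$$

Now fix $i$ and a path in the recursion tree. Along the path $X_i$ never grows, and initially $|X_i|\le\gamma^{-t^2}$. The calls for $i$ on the path are bounded as follows.

- There are at most $t^2+1$ shrinking calls, by the last inequality.
- There are at most $t^2+1$ calls of type (a). After such a call, $i$ stays settled until $X_i$ has shrunk by a factor of $\gamma$.
- There are at most $d$ calls of type (b). The value $b$ occurs in a fitting tuple on $X_i$, so each call removes an element of $D_i$.

Thus a path has length at most $\Lambda=kd+2k(t^2+1)$, with at most $kd$ calls of type (b).

*Size of the recursion tree.* For one pair $(i,A)$, the size bounds of Lemma 8 allow $O(K^3\ell)$ rounds of types (a) and (c), and $O((K^3+d^2)\ell/\eta)$ rounds of type (b). For large $N$, a node therefore has at most $\eta^{-2}$ children of type (b) and at most $\ell^2$ other children. The number of nodes is at most
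$$(\Lambda+1)(2\ell^2)^{\Lambda}\eta^{-2kd}=2^{O(kd\,t^3)}=2^{O(kd(\log N)^{3/4})}\le2^{O((kd)^4)}N .$$
Each node takes time $f(k,d)N^{O(1)}$ outside its recursive calls. ∎

A *tractable polymorphism property* in the sense of [12] is a polynomial-time checkable property of operations of bounded arity, such that each operation with the property guarantees polynomial-time solvability. Its base class consists of the instances preserved by some such operation.

**Corollary 1.** *Let $\mathbb P$ be a tractable polymorphism property all of whose operations are idempotent. For Boolean instances with explicitly listed relations of any arity, its base class has a permissive algorithm that is fixed-parameter tractable in the backdoor size alone.*

*Proof.* By Post's classification [22], an idempotent Boolean operation other than a projection generates conjunction, disjunction, majority or $x+y+z \bmod 2$. The first three generate bounded-width algebras, and the last is the coset operation of $\mathbb Z_2$. So if no Boolean projection has property $\mathbb P$, the Boolean instances of the base class lie in $\mathcal H_{\mathbb Z_2}$, and Theorem 5 applies. If a Boolean projection has the property, then P = NP and the statement is trivial. ∎

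## 6 Summary

Of the four bad pairs that make heterogeneous backdoors hard to detect, only the pair of 0-VAL and 1-VAL rules out a fixed-parameter permissive algorithm for SAT, assuming FPT ≠ W[2]. Even with that pair, satisfiability can be decided when a small backdoor is promised. For CSP, the arity is not needed as a parameter when idempotent bounded-width classes are combined with the cosets over one group.

Our algorithms do not output a backdoor, and the dependence on $k$ and $d$ in Theorem 5 is large. We have not removed the arity for every tractable polymorphism property. The natural next question is whether Theorem 5 extends to the union of all classes defined by idempotent Taylor operations.
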